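# How Much Do Directed Chain Generators Remember? A Square-Root Law and a log log n Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed chain GAN (DC-GAN) feeds a real time series into the coefficients of a stochastic differential equation, then repeats the operation on its own output to remove the dependence on the real series. We ask how much information survives. When the diffusion coefficient depends nondegenerately on the neighbor, we prove that after $q$ steps on $n$ time points, the mutual information between a diffusive real path and the generated path is of order $n^{1/2^q}$. Each step thus takes a square root. The minimax error for reconstructing a $\frac12$-Hölder real path from one generated path is of order $n^{-1/2^{q+1}}$. Our constants are uniform in the depth, and the generator has a total variation cutoff at depth $\log_2\log n$ with a bounded window. A cutoff with a wider window holds for almost every choice of weights in an elliptic tanh network.

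## 1 INTRODUCTION

Synthetic time series are often released in place of records that cannot be shared. The DC-GAN of Min, Hu & Ichiba (2023) is unusual among generators because a real path enters every sample it produces. Its authors address this by walking several steps along a directed chain. They prove that conditional expectations of Lipschitz observables forget the real path factorially fast, and they report a correlation score. Neither quantity limits what can be extracted from the whole generated path.

In continuous time, everything can be extracted. The quadratic variation of a path reveals its diffusion matrix. If that matrix determines the neighbor, one recovers the previous path, and eventually the real one, at any depth. The generator, however, runs on a grid of $n$ points, where quadratic variation is only approximately available. In this paper we determine how far back one can then see.

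**Contribution.** We show that the information left after $1,2,3,\dots$ steps is of order $n^{1/2},n^{1/4},n^{1/8},\dots$ (Theorem 2.1). The joint law of the real and generated paths passes from nearly singular to nearly independent within boundedly many steps of $\log_2\log n$ (Theorem 2.2). Versions of both statements hold under a generic rank condition (Theorem 2.3).

The lower bounds on information come from an explicit decoder (Theorem 3.1). The upper bounds come from a dimension-free entropy inequality that needs only Lipschitz, elliptic coefficients (Theorem 3.2). The two match without logarithmic losses, uniformly in the depth.

**Related Literature.** Directed chain SDEs were introduced by Detering, Fouque & Ichiba (2020). Ichiba & Min (2022) allowed general diffusion coefficients and proved factorial contraction in a Wasserstein distance.

The continuous-time argument above is the reconstruction property known for stochastic delay equations (Scheutzow, 2005; Hairer, Mattingly & Scheutzow, 2011). From the latter work we take the linear feedback coupling. Kulik & Scheutzow (2020) tune its strength to the distance being corrected, and Hamaguchi & Taguchi (2024) apply generalized couplings to Euler schemes. We combine the coupling with the shifted composition rule of Altschuler & Chewi (2023), which grew out of privacy amplification by iteration (Feldman et al., 2018). Our addition is to square the feedback strength at each node and to prove that the resulting bound has the right order.

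Our decoder estimates iterated volatility, of which the first two levels are well understood. Spot volatility is estimated at rate $n^{-1/4}$ (Foster & Nelson, 1996). The same rate is optimal for integrated volatility of volatility (Hoffmann, 2002; Vetter, 2015), and recent work treats roughness (Chong et al., 2022) and jumps (Liu, 2026). A single halving of the exponent also occurs for diffusions observed with noise (Gloter & Jacod, 2001; Reiß, 2011), and we borrow pre-averaging from that literature (Jacod et al., 2009). We know of no earlier matching rates for an arbitrary number of levels. A cutoff requires still more, namely control when the number of levels grows with $n$.

## 2 DIRECTED CHAINS AND INFORMATION

### 2.1 The Discretized Chain

Let $h=1/n$. Generated paths are indexed by the grid $\{0,h,\dots,1\}$, and $\|x\|_n^2=h\sum_{t<1}|x_t|^2$. For matrices, $|\cdot|$ is the Frobenius norm.

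**Definition 2.1 (DC-GAN generator).** Given a real path $X^0$ in $\mathbb R^N$, define for $k\ge1$

$$X^k_0=\xi_k,\qquad X^k_{t+h}=X^k_t+V_0(Z^k_t)\,h+V_1(Z^k_t)(B^k_{t+h}-B^k_t),\qquad Z^k_t=(t,X^k_t,X^{k-1}_t).\tag{1}$$

The $\xi_k$ are identically distributed and square integrable, and the $B^k$ are $d$-dimensional Brownian motions. They are independent of each other and of $X^0$. We write $a=V_1V_1^\top$, and $P^q_x$ for the law of $X^q$ given $X^0=x$.

This is Algorithm 1 of Min et al. (2023), with the real path numbered $0$ instead of $1$.

**Assumption 2.1.** There are $L\ge1$ and $\kappa>0$ such that $a\succeq\kappa\,\mathrm{Id}$ and

$$\sum_{i=0,1}|V_i(t,x,y)-V_i(t,x',y')|^2\le L^2\big(|x-x'|^2+|y-y'|^2\big).$$

Throughout, Assumption 2.1 is in force, $n\ge16L^4$ and $q\ge1$.

**Assumption 2.2.** $V_0$ and $V_1$ are bounded, and $a$ is $C^2$ with bounded first and second derivatives.

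**Assumption 2.3.** There is $\Lambda>0$ such that, for all $t$, all $R\ge1$ and all $|x|,|y|,|y'|\le R$,

$$|a(t,x,y)-a(t,x,y')|\ge e^{-\Lambda R^\Lambda}|y-y'|.$$

We call the data *diffusive* if $X^0_0\in L^2$ and $dX^0_t=b_t\,dt+\sigma_t\,dW_t$, where $b,\sigma$ are bounded and progressively measurable and $\sigma\sigma^\top$ is uniformly positive definite. This includes solutions of directed chain SDEs with bounded elliptic coefficients.

### 2.2 Information and Mixing

By induction, $X^k_t$ does not depend on $X^0$ when $t<kh$. Hence $\pi_n:=P^{n+1}_x$ does not depend on $x$ and is the unique invariant law of the chain. Let $\mathcal I_n(q)$ be the mutual information of $X^0$ and $X^q$, and set

$$\beta_n(q)=\big\|\mathrm{Law}(X^0,X^q)-\mathrm{Law}(X^0)\otimes\mathrm{Law}(X^q)\big\|_{\rm TV},\qquad d_n(q)=\sup_x\|P^q_x-\pi_n\|_{\rm TV}.$$

Total variation is normalized to lie in $[0,1]$.

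**Problem 2.1 (Residual Information).** How large is $\mathcal I_n(q)$, and at what depth do $\beta_n(q)$ and $d_n(q)$ become small?

**Theorem 2.1 (Square-root law).** *Suppose Assumptions 2.2 and 2.3 hold and the data are diffusive. There are $c,C>0$, independent of $n$ and $q$, such that*

$$c\,n^{1/2^q}-C\le\mathcal I_n(q)\le C\,n^{1/2^q}.$$

*The upper bound does not require Assumptions 2.2 and 2.3.*

The proof is in Appendix B.4. The quantity $n^{1/2^q}$ becomes bounded at the depth

$$q_n=\lceil\log_2\log_2n\rceil .$$

**Theorem 2.2 (Cutoff).** *Suppose Assumption 2.2 holds. The following statements hold with a constant $C$ independent of $n$, $q$ and $r$.*

*(a) For $r\ge1$, $\ \sup_{x,y}\mathrm{KL}(P^{q_n+r}_x\|P^{q_n+r}_y)\le C^r/r!$. Consequently, for any data, $\mathcal I_n(q)$, $\beta_n(q)$ and $d_n(q)$ tend to $0$ when $q-q_n\to+\infty$.*

*(b) Under Assumption 2.3, $d_n(q)\to1$ when $q-q_n\to-\infty$. The same holds for $\beta_n(q)$ for every atomless data law on $C([0,1],\mathbb R^N)$.*

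*(c) If $a(t,x,y)$ does not depend on $y$, then $\sup_{x,y}\mathrm{KL}(P^q_x\|P^q_y)\le C^q/q!$.*

The proof is in Appendix B.5. Part (a) also covers the branching scheme of Min et al. (2023). By additivity of relative entropy, $M$ branches of depth $q_n+r$ grown from one real path have a conditional law within relative entropy $MC^r/r!$ of $\pi_n^{\otimes M}$.

A neural network need not be injective in $y$, so we also give a local version. Let $\varsigma(x,y)$ be the least singular value of the linear map $\partial_ya(0,x,y):\mathbb R^N\to\mathbb R^{N\times N}$.

**Assumption 2.4.** $\xi_1$ has a bounded density, and $\mathbb E\log^+\big(1/\varsigma(\xi_2,\xi_1)\big)<\infty$.

**Theorem 2.3.** *Suppose Assumptions 2.2 and 2.4 hold, the data are diffusive, and $X^0_0$ has the law of $\xi_1$.*

*(a) For each fixed $q$, $\ \mathcal I_n(q)\asymp n^{1/2^q}$ as $n\to\infty$.*

*(b) As $n\to\infty$, both $\beta_n(q)$ and $d_n(q)$ tend to $1$, uniformly over $q\le q_n-3\log_2q_n$.*

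Together with Theorem 2.2(a), this gives a cutoff at $\log_2\log n$ with window $O(\log\log\log n)$. The proof is in Appendix B.6.

## 3 PROPOSED METHOD: WALKING BACK ALONG THE CHAIN

### 3.1 Decoder

The decoder uses one generated path and the function $a$. Its parameters are nonempty compact sets $K_1,\dots,K_q\subset\mathbb R^N$ and positive integers $p_1,\dots,p_q$. Put

$$\ell_q=h,\qquad \ell_{k-1}=4p_k\ell_k,\qquad \gamma_k=\frac{\ell_{k-1}}3\Big(1-\frac1{4p_k^2}\Big).$$

Fix a grid interval $J_0\subset[0,1]$ of length $\ell_0$. Its consecutive subintervals of length $\ell_k$ are the *level-$k$ blocks*, and $t_I$ denotes the left endpoint of a block $I$. To each level-$k$ block we attach an estimate $\hat X_I$ of $X^k_{t_I}$ and a noisy estimate $S_I$ of $a(Z^k_{t_I})$.

> **Algorithm 1** The Decoder
>
> **Input:** $X^q$ on $J_0$.
>
> For each level-$q$ block $I=[t,t+h]$, set $\hat X_I=X^q_t$ and $S_I=h^{-1}(X^q_{t+h}-X^q_t)(X^q_{t+h}-X^q_t)^\top$.
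>
> **For** $k=q,\dots,1$ and each level-$(k-1)$ block $J$:
>
> 1. Number its level-$k$ blocks $0,\dots,4p_k-1$. Groups 1 and 2 are the even and odd blocks of the first half. Groups 3 and 4 are the even and odd blocks of the second half.
> 2. Let $(\bar t_g,\hat X_g,\bar S_g)$ be the average of $(t_I,\hat X_I,S_I)$ over group $g$.
> 3. Let $U_g$ minimize $|a(\bar t_g,\hat X_g,u)-\bar S_g|$ over $u\in K_k$, breaking ties lexicographically.
> 4. Set $\hat X_J=U_1$ and, if $k\ge2$, $\ S_J=\gamma_k^{-1}(U_3-U_1)(U_4-U_2)^\top$.
>
> **Output:** $\hat X_{J_0}$.

The two factors in step 4 estimate nearly the same increment of $X^{k-1}$, and their errors are uncorrelated to first order. No correction for the noise variance is therefore needed. On a block of length $\ell_{k-1}$, the increment has size $\sqrt{\ell_{k-1}}$ and the noise has size $\sqrt{\ell_k/\ell_{k-1}}$. Balancing them suggests $\ell_{k-1}\approx\sqrt{\ell_k}$, and a final error of order

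$$\varepsilon=\varepsilon_{n,q}:=n^{-1/2^{q+1}}.$$

### 3.2 Optimality

For $H\ge1$, let $\mathcal H$ be the set of grid paths with $|x_t|\le H$ and $|x_t-x_s|\le H|t-s|^{1/2}$.

**Theorem 3.1 (Minimax reconstruction).** *Suppose Assumptions 2.2 and 2.3 hold, and let $\eta>0$. There are $c,C>0$, independent of $n$, $q$ and the grid time $t$, such that some estimator $\hat x=\hat x(X^q)$ satisfies*

$$\sup_{x\in\mathcal H}P^q_x\big(|\hat x_t-x_t|>C\varepsilon\big)\le\eta,$$

*while every estimator satisfies $\sup_{x\in\mathcal H}P^q_x(|\hat x_t-x_t|\ge c\varepsilon)\ge1/4$.*

All our statements that information is lost at a rate depending on $n$ rest on the next inequality.

**Theorem 3.2 (Entropy inequality).** *Under Assumption 2.1 alone, for all inputs $x,y$,*

$$\mathrm{KL}(P^q_x\|P^q_y)\le\frac{10L^4}{\kappa}\,n^{1/2^{q-1}}\,\|x-y\|_n^2 .$$

Theorems 3.1 and 3.2 are proved in Appendices B.3 and B.1, respectively.

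## 4 EXAMPLES

### 4.1 Example 1: Zero Correlation

Take $N=d=1$, $V_0=0$ and $V_1=2+\tanh y$. Assumptions 2.1–2.3 hold, the last because $\partial_ya\ge2e^{-2|y|}$. Since $\mathbb E[X^q_t\mid X^0]=\mathbb E\xi_1$, the correlation score of Min et al. (2023) is exactly zero at every depth. Yet at every fixed depth, the real path can be recovered consistently as $n\to\infty$.

### 4.2 Example 2: Analytic Coefficients

Suppose Assumption 2.2 holds, $\xi_1$ has a bounded density with compact support, and $a(0,\cdot,\cdot)$ is real analytic. Then Assumption 2.4 holds as soon as $\partial_ya(0,\cdot,\cdot)$ has rank $N$ at one point. Indeed, $f=\det(\partial_ya^\top\partial_ya)$ is then a nonzero analytic function with $f\le C\varsigma^2$, and $\log f$ is locally integrable by the Weierstrass preparation theorem. With Theorem 2.2(c), this gives a dichotomy in dimension one.

**Corollary 4.1.** *In this setting, let $N=1$, let $a$ be independent of time, and take data as in Theorem 2.3. Exactly one of the following holds.*

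1. *$\partial_ya\equiv0$, and $\mathcal I_n(q)\le C^q/q!$ uniformly in $n$.*
2. *$\mathcal I_n(q)\asymp n^{1/2^q}$ for every fixed $q$, and the chain has a cutoff at depth $(1+o(1))\log_2\log n$.*

### 4.3 Example 3: Neural Networks

Keep the initial law of Example 2. Let $V_0$ and $\Phi_\theta$ be fully connected tanh networks in $(t,x,y)$, with at least one hidden layer, a linear output layer, and hidden widths at least $N$. Set $V_1=(\sqrt\kappa\,\mathrm{Id},\ \Phi_\theta)$. Assumptions 2.1 and 2.2 hold.

The value of $f$ at $x=0$, $y=(1,\dots,1)$ is analytic in the weights $\theta$. Choose weights for which $\Phi_\theta$ has the single nonzero column $(\phi(y_i))_{i\le N}$, where $\phi$ is an iterate of tanh. Then $a_{ii}=\kappa+\phi(y_i)^2$, so this value of $f$ is nonzero. Hence Theorem 2.3 applies for Lebesgue-almost every $\theta$, in every dimension.

## 5 CONCLUSION

When the neighbor enters the diffusion matrix nondegenerately, each step along a directed chain replaces the remaining information by its square root, up to constants. No fixed depth gives independence on all grids. A depth of $\log_2\log n+r$ gives it up to an information error $C^r/r!$.

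Our upper bounds need only Lipschitz smoothness, whereas the decoder needs two derivatives and so does not cover ReLU networks. We do not know whether the window in Theorem 2.3 is bounded.

**Potential Societal Impact.** A small correlation score is not evidence that a generated path is safe to release. The factor $n^{1/2^{q-1}}$ in Theorem 3.2 is close to one at the depth used by Min et al. (2023) on any practical grid. The remaining constant depends on the trained coefficients, and we have run no experiments on trained models.

## References

- Altschuler, J. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
- Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2022). Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.
- Detering, N., Fouque, J.-P. and Ichiba, T. (2020). Directed chain stochastic differential equations. *Stochastic Process. Appl.* 130.
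- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.
- Foster, D. and Nelson, D. (1996). Continuous record asymptotics for rolling sample variance estimators. *Econometrica* 64.
- Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors I: local asymptotic normality. *ESAIM Probab. Stat.* 5.
- Hairer, M., Mattingly, J. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.
- Hamaguchi, Y. and Taguchi, D. (2024). A generalized coupling approach for the weak approximation of stochastic functional differential equations. arXiv:2412.18523.
- Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.* 97.
- Ichiba, T. and Min, M. (2022). Smoothness of directed chain stochastic differential equations. arXiv:2202.09354.
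- Jacod, J., Li, Y., Mykland, P., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119.
- Kulik, A. and Scheutzow, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. *Ann. Probab.* 48.
- Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.
- Min, M., Hu, R. and Ichiba, T. (2023). Directed chain generative adversarial networks. *ICML*. arXiv:2304.13131.
- Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.
- Scheutzow, M. (2005). Exponential growth rates for stochastic delay differential equations. *Stoch. Dyn.* 5.
- Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21.

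## A Preliminaries on Moments and Entropy

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on $n$, $q$ or the level $k$. We write $\|\cdot\|_r$ for a possibly conditional $L^r$ norm, $r\ge2$, and $\operatorname{osc}_Jx=\max|x_t-x_u|$ over grid times $t,u\in J$.

**Moments.** Let $\mathcal G^j_t$ be generated by $X^0$, all initial states, the entire paths $B^1,\dots,B^{j-1}$, and the paths $B^j,B^{j+1},\dots$ up to time $t$. Then $\mathcal G^{j}_t\subset\mathcal G^{j+1}_t$, and the entire path $X^{j-1}$ is $\mathcal G^j_0$-measurable. Under Assumption 2.2, for $J=[s,s+\ell]\subset[0,1]$ and $1\le j\le k$,

$$\|\operatorname{osc}_JX^k\|_r\le C\sqrt{r\ell}\quad\text{given }\mathcal G^j_s.\tag{2}$$

This is Doob's inequality for a martingale with conditionally sub-Gaussian increments, plus a bounded drift.

We also use Bernstein's inequality. If martingale differences $\eta_i$ satisfy $\|\eta_i\|_r\le vr$ given the past, for all $r\ge2$, then

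$$\Big\|\frac1p\sum_{i=1}^p\eta_i\Big\|_r\le Cv\big(\sqrt{r/p}+r/p\big).\tag{3}$$

**Entropy.** We use the chain rule, joint convexity, data processing and Pinsker's inequality for relative entropy. Data processing gives the following form of Fano's inequality. If an event has probability at least $\alpha$ under $\mathrm{Law}(X^0,X^q)$ and at most $\alpha'$ under the product of the marginals, then

$$\mathcal I_n(q)\ge\alpha\log(1/\alpha')-\log2.\tag{4}$$

Finally, a $\mathbb Z^N$-valued variable $\zeta$ has Shannon entropy at most $C\log(2+\mathbb E|\zeta|^2)$.

## B Additional Results and Proofs

### B.1 Proof of Theorem 3.2

**Lemma B.1.** *We have $\mathrm{KL}(P^1_x\|P^1_y)\le2L^2\kappa^{-1}n\|x-y\|_n^2$. If $a$ does not depend on the neighbor, the factor $n$ can be omitted.*

*Proof.* Let $a=\sigma\sigma^\top$ and $a'=\sigma'\sigma'^\top$ both dominate $\kappa\,\mathrm{Id}$. The two relative entropies between $\mathcal N(0,a)$ and $\mathcal N(0,a')$ sum to $\frac12|a'^{-1/2}(a-a')a^{-1/2}|^2$. Write

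$$a-a'=(\sigma-\sigma')\sigma^\top+\sigma'(\sigma-\sigma')^\top.$$

Since $\sigma^\top a^{-1/2}$ and $a'^{-1/2}\sigma'$ have operator norm one, the sum is at most $2|\sigma-\sigma'|^2/\kappa$.

Now compare two Euler transitions from the same state, with neighbors $x_t$ and $y_t$. Writing $\delta V_i$ for the differences of the coefficients, their relative entropy is at most

$$\frac h{2\kappa}|\delta V_0|^2+\frac2\kappa|\delta V_1|^2.\tag{5}$$

The second term can be dropped when the covariances agree. Sum over $t<1$ by the chain rule. ∎

*Proof of Theorem 3.2.* Put $m=n^{1/2^{q-1}}$ and

$$\lambda_k=4L^2m^{2^{k-1}},\qquad1\le k\le q-1.$$

Then $\lambda_k\le4L^2\sqrt n\le n$. Let $X^k$ be the chain with input $x$. Let $Y^0=y$. For $1\le k\le q-1$, define $Y^k$ by (1) with neighbor $Y^{k-1}$, the same $\xi_k$ and $B^k$, and the additional term $\lambda_k(X^k_t-Y^k_t)h$.

*Step 1: distances.* Put $f^k_t=\mathbb E|X^k_t-Y^k_t|^2$ and $\Delta_k=h\sum_{t<1}f^k_t$. We have

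$$X^k_{t+h}-Y^k_{t+h}=(1-\lambda_kh)(X^k_t-Y^k_t)+\lambda_kh\,\frac{\delta V_0}{\lambda_k}+\delta V_1\,(B^k_{t+h}-B^k_t).$$

The last term is orthogonal to the others. Convexity of $|\cdot|^2$ and $1\le\lambda_k\le1/h$ give

$$f^k_{t+h}\le(1-\lambda_kh)f^k_t+hL^2(f^k_t+f^{k-1}_t).$$

Sum over $t<1$ and use $f^k_0=0\le f^k_1$ to obtain $(\lambda_k-L^2)\Delta_k\le L^2\Delta_{k-1}$. Hence $\Delta_k\le\Delta_{k-1}/(2m^{2^{k-1}})$, and so $\Delta_k\le2^{-k}m^{1-2^k}\Delta_0$. Since $n=m^{2^{q-1}}$,

$$\lambda_k^2\Delta_k\le16L^4\,2^{-k}m\Delta_0,\qquad n\Delta_{q-1}\le m\Delta_0.\tag{6}$$

*Step 2: cost of the feedback.* The $Y^k$ solve the unmodified recursion (1) with increments $B^k_{t+h}-B^k_t+hu^k_t$, where

$$u^k_t=\lambda_k\,(V_1^\top a^{-1})(t,Y^k_t,Y^{k-1}_t)\,(X^k_t-Y^k_t),\qquad|u^k_t|^2\le\kappa^{-1}\lambda_k^2|X^k_t-Y^k_t|^2.$$

By induction on $t$, each $u^k_t$ is a function of the initial states and the earlier shifted increments. The chain rule in time and data processing therefore give

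$$\mathrm{KL}\big(\mathrm{Law}(Y^{q-1})\,\|\,P^{q-1}_y\big)\le\frac1{2\kappa}\sum_{k=1}^{q-1}\lambda_k^2\Delta_k\le\frac{8L^4}\kappa m\Delta_0,$$

where $P^0_y$ is the point mass at $y$.

*Step 3: the last node.* Compare $\mathrm{Law}(Y^{q-1},X^q)$ with $P^{q-1}_y(dz)P^1_z(dz')$. Their second marginals are $P^q_x$ and $P^q_y$. The conditional law of $X^q$ given $Y^{q-1}$ is $\mathbb E[P^1_{X^{q-1}}\mid Y^{q-1}]$. Data processing, the chain rule and convexity yield

$$\mathrm{KL}(P^q_x\|P^q_y)\le\frac{8L^4}\kappa m\Delta_0+\mathbb E\,\mathrm{KL}\big(P^1_{X^{q-1}}\|P^1_{Y^{q-1}}\big).$$

By Lemma B.1 and (6), the last term is at most $2L^2\kappa^{-1}m\Delta_0$. ∎

### B.2 Analysis of Algorithm 1

Assumption 2.2 holds in this subsection.

**Definition B.1.** Let $K$ be compact and $G\ge1$. A point $z=(t,x,y)$ is *$(K,G)$-regular* if $B(y,1/G)\subset K\subset\bar B(y,G)$ and $|a(t,x,u)-a(z)|\ge|u-y|/G$ for all $u\in K$.

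At such a point, $D=\partial_ya(z)$ has least singular value at least $1/G$. Its left inverse $D^+=(D^\top D)^{-1}D^\top$ thus has operator norm at most $G$. We write $z=(w,y)$ with $w=(t,x)$.

**Lemma B.2.** *Let $z$ be $(K,G)$-regular. Given $\hat w\in[0,1]\times\mathbb R^N$ and a matrix $S$, let $U$ minimize $|a(\hat w,u)-S|$ over $K$. Put $\delta=|\hat w-w|+|S-a(z)|$. Then*

$$|U-y|\le CG\min(\delta,1),\qquad\big|U-y-D^+\{S-a(z)-\partial_wa(z)(\hat w-w)\}\big|\le CG^3\delta^2 .$$

*Proof.* The residual $\rho=a(\hat w,U)-S$ satisfies $|\rho|\le|a(\hat w,y)-S|\le C\delta$. Hence $|a(w,U)-a(z)|\le C\delta$, and $|U-y|\le CG\delta$. Also $|U-y|\le G$, which proves the first bound.

We claim that $|D^+\rho|\le CG^3\delta^2$. If $|U-y|<1/G$, then $U$ is an interior minimizer, so $\partial_ya(\hat w,U)^\top\rho=0$. This gives $|D^\top\rho|\le CG\delta^2$, and the claim follows. Otherwise the first bound forces $\delta\ge c/G^2$, and $|D^+\rho|\le CG\delta\le CG^3\delta^2$.

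Taylor's formula gives

$$\rho=a(z)+\partial_wa(z)(\hat w-w)+D(U-y)-S+O(G^2\delta^2).$$

Applying $D^+$ proves the second bound. ∎

**Proposition B.3.** *There is $C_1$, depending only on the coefficients, with the following property. Let $K_1,\dots,K_q$ be nonempty and compact, let $G_1,\dots,G_q\ge1$, and let $\Gamma\ge\prod_{k\le q}G_k^{2^{-k}}$. Suppose*

$$\ell_*:=C_1\Gamma^{16}\varepsilon^2\le1.$$

*Then there are $p_1,\dots,p_q$, depending only on the coefficients, $n$ and the $G_k$, such that $\ell_0\le\ell_*$ and the following holds. For every deterministic input $x$, all deterministic initial states, and every grid interval $J_0=[s_0,s_0+\ell_0]\subset[0,1]$,*

$$\mathbb E\big[|\hat X_{J_0}-x_{s_0}|^2\,\mathbf 1_{\mathcal R}\big]^{1/2}\le C\,\Gamma^{16}\big(\sqrt{\ell_*}+\operatorname{osc}_{J_0}x\big).$$

*Here $\mathcal R$ is the event that $Z^k_t$ is $(K_k,G_k)$-regular for all $1\le k\le q$ and all grid times $t\in J_0$.*

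*Proof.* Let $C_0\ge1$ be fixed in Step 4. The constants $C$ in Steps 2–4 do not depend on it.

*Step 1: block lengths.* Put $G_{q+1}=1$ and $v_k=C_0G_{k+1}^4$. Starting from $\ell_q=h$, choose $p_k=\lceil v_k/(4\sqrt{\ell_k})\rceil$. Then

$$v_k\sqrt{\ell_k}\le\ell_{k-1},\tag{7}$$

and $\ell_{k-1}\le5v_k\sqrt{\ell_k}$ whenever $\ell_k\le1$. Define $\bar\ell_q=h$ and $\bar\ell_{k-1}=5v_k\bar\ell_k^{1/2}$. With $C_1=25C_0^2$,

$$\bar\ell_0=\varepsilon^2\prod_{k=1}^q(5v_k)^{2^{1-k}}\le\ell_*\le1.$$

Since $\bar\ell_k\le\bar\ell_{k-1}^2$, every $\bar\ell_k$ is at most $1$. Downward induction gives $\ell_k\le\bar\ell_k$.

*Step 2: the induction.* We analyze a modified algorithm. Whenever a level-$(k-1)$ block $J$ starts at a time $s$ at which $Z^k_s$ is not $(K_k,G_k)$-regular, replace $\hat X_J$ by $X^{k-1}_s$ and, if $k\ge2$, replace $S_J$ by $a(Z^{k-1}_s)$. On $\mathcal R$ nothing is replaced. The quantities attached to a block depend only on the noise up to its right endpoint.

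We claim that for $k=q,\dots,1$, every level-$k$ block $I$ and every $r\ge2$, conditionally on $\mathcal G^k_{t_I}$,

$$\|\hat X_I-X^k_{t_I}\|_r\le v_k\sqrt{r\ell_k},\qquad\|S_I\|_r\le v_kr,\tag{8}$$

$$\big|\mathbb E[S_I\mid\mathcal G^k_{t_I}]-a(Z^k_{t_I})\big|\le v_k\big(\sqrt{\ell_k}+\operatorname{osc}_IX^{k-1}\big).\tag{9}$$

For $k=q$, the increment is conditionally Gaussian and the bias is $hV_0V_0^\top$. So (8) and (9) hold if $C_0$ is large.

Assume them at a level $k\ge2$, and take a level-$(k-1)$ block $J=[s,s+\ell]$. Write $G=G_k$, $p=p_k$ and $z=Z^k_s=(w,y)$. The point $z$ is $\mathcal G^{k-1}_s$-measurable. If it is not regular, the claim for $J$ is immediate, so suppose it is. In Steps 3 and 4, all norms are conditional on $\mathcal G^{k-1}_s$.

*Step 3: moments.* Put $\omega=\ell+\operatorname{osc}_JX^k+\operatorname{osc}_JX^{k-1}$. For each group $g$, define

$$\bar X_g=\frac1p\sum_{I\in g}X^{k-1}_{t_I},\qquad M_g=\frac1p\sum_{I\in g}\big(S_I-\mathbb E[S_I\mid\mathcal G^k_{t_I}]\big),$$

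$$e_g=\frac1p\sum_{I\in g}\Big(|\hat X_I-X^k_{t_I}|+\big|\mathbb E[S_I\mid\mathcal G^k_{t_I}]-a(Z^k_{t_I})\big|\Big).$$

By (7), $1/p=4\ell_k/\ell\le4\ell/v_k^2$. Thus (2), (3) and (7)–(9) give

$$\|\omega\|_r\le C\sqrt{r\ell},\qquad\|e_g\|_r\le Cv_k\sqrt{r\ell_k}\le C\sqrt r\,\ell,\qquad\|M_g\|_r\le C(\sqrt{r\ell}+r\ell).\tag{10}$$

The final bounds do not involve $v_k$. This is why constants do not accumulate along the chain.

Apply Lemma B.2 with $\hat w=(\bar t_g,\hat X_g)$ and $S=\bar S_g$. The corresponding $\delta_g$ is at most $C(\omega+e_g+|M_g|)$. Treating $r\ell\le1$ and $r\ell>1$ separately, we get $\|\min(\delta_g,1)\|_r\le C\sqrt{r\ell}$. Since $\gamma_k\ge\ell/4$, Hölder's inequality yields

$$\|U_g-y\|_r\le CG\sqrt{r\ell},\qquad\|S_J\|_r\le CG^2r.\tag{11}$$

*Step 4: bias.* Expanding each $a(Z^k_{t_I})$ at $z$ gives

$$\bar S_g=a(z)+\partial_wa(z)(\hat w-w)+D(\bar X_g-y)+M_g+O(\omega^2+e_g).$$

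By Lemma B.2 and (10),

$$U_g=\bar X_g+D^+M_g+\rho_g,\qquad\|\rho_g\|_2\le CG\|\omega^2+e_g\|_2+CG^3\|\delta_g\|_4^2\le CG^3\ell .$$

Given $\mathcal G^k_s$, the $\bar X_g$ and $D^+$ are known, because the chain is directed. The $M_g$ are centered and pairwise uncorrelated, because they are sums over disjoint sets of martingale differences.

Put $F=\bar X_3-\bar X_1$ and $F'=\bar X_4-\bar X_2$. Condition first on $\mathcal G^k_s$, and bound the terms containing some $\rho_g$ by Cauchy–Schwarz, (10) and (11). This gives

$$\mathbb E\big[(U_3-U_1)(U_4-U_2)^\top\mid\mathcal G^{k-1}_s\big]=\mathbb E\big[FF'^\top\mid\mathcal G^{k-1}_s\big]+O(G^4\ell^{3/2}).$$

We have $F=\sum_t\phi_t(X^{k-1}_{t+h}-X^{k-1}_t)$, where $\phi_t\in[0,1]$ is the fraction of blocks $I$ in group 1 with $t_I\le t<t_I+\ell/2$. Similarly, $F'$ has weights $\phi'_t$ defined by group 2. Averaging the overlaps of these intervals,

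$$h\sum_t\phi_t\phi'_t=\frac\ell2-\frac{\ell_k}{p^2}\sum_{j=1}^p(2j-1)(2p-2j+1)=\frac\ell2-\ell_k\frac{2p^2+1}{3p}=\gamma_k.$$

The drift parts of $F$ and $F'$ are $O(\ell)$, and their martingale parts are $O(\sqrt\ell)$ in $L^2$. Therefore

$$\begin{aligned}\mathbb E[FF'^\top\mid\mathcal G^{k-1}_s]&=h\sum_t\phi_t\phi'_t\,\mathbb E[a(Z^{k-1}_t)\mid\mathcal G^{k-1}_s]+O(\ell^{3/2})\\&=\gamma_k\,a(Z^{k-1}_s)+O\big(\ell^{3/2}+\ell\operatorname{osc}_JX^{k-2}\big).\end{aligned}$$

Divide by $\gamma_k$. Together with (11), this proves (8) and (9) at level $k-1$ with the constant $CG_k^4$. Fixing $C_0\ge C$ closes the induction.

*Step 5: the output.* Repeat the definitions of Step 3 with $k=1$ and $J=J_0$, conditioning on $\mathcal G^1_{s_0}$. We may again assume that $Z^1_{s_0}$ is regular. Since $X^0=x$ is deterministic, the same estimates give

$$\|\omega\|_2+\|e_1\|_2+\|M_1\|_2\le C\big(\sqrt{\ell_0}+v_1\operatorname{osc}_{J_0}x\big).$$

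The first bound of Lemma B.2 finishes the proof, because $G_1v_1=C_0G_1G_2^4\le C_0\Gamma^{16}$. ∎

**Lemma B.4.** *Suppose Assumption 2.3 also holds, and let $H\ge1$ and $\eta>0$. There is $A<\infty$ such that, for all $n$ and $q$, some estimator $\hat x(X^q)$ has the following property. For every input with $\max_t|x_t|\le H$, there is an event $\mathcal E$ of probability at least $1-\eta$ such that, for all grid times $t$,*

$$\mathbb E\big[|\hat x_t-x_t|^2\,\mathbf 1_{\mathcal E}\big]^{1/2}\le A\big(\varepsilon+\operatorname{osc}_{[t-A\varepsilon^2,\,t+A\varepsilon^2]}x\big).$$

*Proof.* Boundedness gives $\mathbb E\max_t|X^k_t|^2\le C$ for all $k\ge1$ and all inputs. So for large $R\ge H$, the event

$$\mathcal E=\{\max_t|X^k_t|\le Rk\ \text{ for all }1\le k\le q\}$$

has probability at least $1-\eta$. Take $K_k=\bar B(0,Rk+1)$ and $G_k=2(Rk+1)e^{\Lambda(Rk+1)^\Lambda}$. On $\mathcal E$, every $Z^k_t$ is regular. Moreover, $\Gamma=\prod_{k\ge1}G_k^{2^{-k}}$ is finite and independent of $q$.

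If $\ell_*\le1$, let $\hat x_t$ be the output of Algorithm 1 on a grid interval of length $\ell_0$ containing $t$, and apply Proposition B.3. If $\ell_*>1$, then $\varepsilon$ is bounded below, and $\hat x=0$ suffices. ∎

### B.3 Proof of Theorem 3.1

The upper bound follows from Lemma B.4, applied with $\eta/2$, and Chebyshev's inequality.

For the lower bound, compare the zero path with $y_u=b\,(\varepsilon-|u-t|^{1/2})_+\,\mathbf e$, where $0<b\le1$ and $\mathbf e$ is a unit vector. Both paths lie in $\mathcal H$. Since $h\le\varepsilon^2$, we have $\|y\|_n^2\le3b^2\varepsilon^4$. Since $n^{1/2^{q-1}}=\varepsilon^{-4}$, Theorem 3.2 bounds the relative entropy of the two output laws by $30L^4b^2/\kappa$.

For small $b$, their total variation distance is therefore at most $1/2$. The two paths differ by $b\varepsilon$ at time $t$. So under one of the two laws, any estimator errs by at least $b\varepsilon/2$ with probability at least $1/4$. ∎

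### B.4 Proof of Theorem 2.1

**Lemma B.5.** *For diffusive data and $\tau\in(0,1]$, there are $c,C>0$ such that, for every deterministic grid path $z$ and every $\delta\ge\sqrt h$,*

$$\mathbb P\Big(h\sum_{t<\tau}|X^0_t-z_t|^2\le\delta^2\Big)\le Ce^{-c/\delta^2}.$$

*Proof.* Let $(\mathcal F_t)$ be the filtration of the data. For $u\in\mathbb R^N$, put $V=|X^0_t-u|^2+\ell$. For all sufficiently small $\ell$, boundedness and ellipticity give

$$\mathbb E[|X^0_{t+\ell}-u|^2\mid\mathcal F_t]\ge cV,\qquad\mathbb E[|X^0_{t+\ell}-u|^4\mid\mathcal F_t]\le CV^2.$$

By the Paley–Zygmund inequality, there is $c_0\in(0,1]$ with

$$\mathbb E\big[e^{-|X^0_{t+\ell}-u|^2/\ell}\mid\mathcal F_t\big]\le e^{-c_0}.$$

It suffices to treat small $\delta$. Choose a multiple $\ell$ of $h$ in $[2\delta^2/(c_0\tau),\,3\delta^2/(c_0\tau)]$. Split the grid times below $\tau$ into $\ell/h$ progressions of step $\ell$, and let $\Sigma_j$ be the sum of $|X^0_t-z_t|^2/\ell$ over the $j$-th progression. Successive conditioning gives $\mathbb Ee^{-\Sigma_j}\le e^{2-c_0\tau/\ell}$.

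The average of the $\Sigma_j$ is $\ell^{-2}h\sum_{t<\tau}|X^0_t-z_t|^2$. By the inequalities of Jensen and Markov, the probability in question is at most

$$\exp\big(\delta^2/\ell^2+2-c_0\tau/\ell\big)\le\exp\big(2-c_0\tau/(2\ell)\big).\qquad∎$$

*Proof of Theorem 2.1.* Note that $n^{1/2^q}=\varepsilon^{-2}$.

*Lower bound.* Choose $H$ with $\mathbb P(\sup_t|X^0_t|>H)\le1/8$, and apply Lemma B.4 with $\eta=1/8$. Diffusive data satisfy $\mathbb E(\operatorname{osc}_JX^0)^2\le C|J|$. By Markov's inequality, there is $C'\ge1$ such that $\{\|\hat x(X^q)-X^0\|_n\le C'\varepsilon\}$ has probability at least $1/2$. Under the product of the marginals, Lemma B.5 bounds its probability by $Ce^{-c/\varepsilon^2}$. Now use (4).

*Upper bound.* Let $\ell$ be the least multiple of $h$ with $\ell\ge\varepsilon^2$, so that $\ell\le2\varepsilon^2$. Let $\Xi$ be the step path that equals, on $[i\ell,(i+1)\ell)$, a point of $\varepsilon\mathbb Z^N$ nearest to $X^0_{i\ell}$. Then $\mathbb E\|X^0-\Xi\|_n^2\le C\varepsilon^2$.

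The path $\Xi/\varepsilon$ is determined by its initial value, whose second moment is at most $C\varepsilon^{-2}$, and by at most $\varepsilon^{-2}$ increments with bounded second moments. Hence its Shannon entropy satisfies $\mathrm{Ent}(\Xi)\le C\varepsilon^{-2}$. The conditional mutual information of $X^0$ and $X^q$ given $\Xi$ is at most $\mathbb E\,\mathrm{KL}(P^q_{X^0}\|P^q_\Xi)$. By Theorem 3.2,

$$\mathcal I_n(q)\le\mathrm{Ent}(\Xi)+\mathbb E\,\mathrm{KL}(P^q_{X^0}\|P^q_\Xi)\le C\varepsilon^{-2}+C\varepsilon^{-4}\varepsilon^2.\qquad∎$$

### B.5 Proof of Theorem 2.2

*Parts (a) and (c).* We first use the familiar Picard estimate, as in Ichiba & Min (2022). Run chains $X^k$ and $Y^k$ from $x$ and $y$ with the same noise and no feedback, and put $f^k_t=\mathbb E|X^k_t-Y^k_t|^2$. Boundedness gives $f^1_t\le C$. The Lipschitz condition gives $f^k_{t+h}\le(1+Ch)f^k_t+Chf^{k-1}_t$, hence $f^k_t\le Ch\sum_{u<t}f^{k-1}_u$. By induction, $f^k_t\le C^kt^{k-1}/(k-1)!$, so

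$$\mathbb E\|X^r-Y^r\|_n^2\le C^r/r!.$$

Since $n^{1/2^{q_n-1}}\le4$, convexity and Theorem 3.2 give

$$\mathrm{KL}(P^{q_n+r}_x\|P^{q_n+r}_y)\le\mathbb E\,\mathrm{KL}(P^{q_n}_{X^r}\|P^{q_n}_{Y^r})\le40L^4\kappa^{-1}C^r/r!.$$

Both $\pi_n$ and $\mathrm{Law}(X^q)$ are mixtures of the laws $P^q_y$. The remaining claims in (a) follow from convexity and Pinsker's inequality.

For (c) with $q\ge2$, take $r=q-1$ and use the second statement of Lemma B.1 at the last node. For $q=1$, sum the drift term in (5) and use the boundedness of $V_0$.

*Part (b).* If $q-q_n\to-\infty$, then $n\to\infty$ and $\varepsilon\le2^{-2^{q_n-q-2}}\to0$. Fix an atomless data law and $\eta>0$. Let $X'$ be an independent copy of $X^0$. Choose $\delta>0$ and $H\ge1$ with

$$\mathbb P(\|X^0-X'\|_{L^2[0,1]}\le2\delta)\le\eta^2,\qquad\mathbb P(\sup_t|X^0_t|>H)\le\eta.$$

Consider the event $\{\|\hat x(X^q)-X^0\|_n\le\delta\}$, with $\hat x$ from Lemma B.4. By that lemma, uniform continuity and dominated convergence, its probability has lower limit at least $1-2\eta$.

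For any deterministic $z$,

$$\mathbb P(\|X^0-z\|_n\le\delta)^2\le\mathbb P(\|X^0-X'\|_n\le2\delta),$$

and the right side has upper limit at most $\eta^2$. So under $\mathrm{Law}(X^0)\otimes\nu$, the event has probability at most $\eta+o(1)$, uniformly in the probability measure $\nu$. As $\eta$ is arbitrary,

$$\inf_\nu\big\|\mathrm{Law}(X^0,X^q)-\mathrm{Law}(X^0)\otimes\nu\big\|_{\rm TV}\to1.\tag{12}$$

For $\nu=\mathrm{Law}(X^q)$, this distance is $\beta_n(q)$. For $\nu=\pi_n$, it is at most $d_n(q)$. ∎

### B.6 Proof of Theorem 2.3

Write $\xi_0=X^0_0$, so that $\xi_0,\xi_1,\dots$ are i.i.d. Given $G$, a time $\tau\le1/G$ and centers $c_0,\dots,c_{q-1}\in\mathbb R^N$, put $K_k=\bar B(c_{k-1},3/G)$. Consider the conditions

- (i) $|\xi_k-c_k|\le1/G$ for $0\le k<q$;
- (ii) $\varsigma(\xi_k,\xi_{k-1})\ge G^{-1/2}$ for $1\le k\le q$;
- (iii) $\operatorname{osc}_{[0,\tau]}X^k\le1/G$ for $0\le k\le q$.

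If $G$ exceeds a constant depending only on $a$, these conditions make $Z^k_t$ $(K_k,G)$-regular for all $1\le k\le q$ and $t\le\tau$. Indeed, the ball inclusions follow from $|X^{k-1}_t-c_{k-1}|\le2/G$. On the convex set $K_k$, the derivative $\partial_ya(t,X^k_t,\cdot)$ is within $C/G$ of $\partial_ya(0,\xi_k,\xi_{k-1})$. The required lower bound therefore holds with constant $G^{-1/2}-C/G\ge1/G$.

We apply Proposition B.3 with $G_k=\Gamma=G$, conditionally on $X^0$ and the initial states. By Chebyshev's inequality, (iii) fails with probability at most $C(q+1)G^2\tau$.

*Part (a).* The upper bound is in Theorem 2.1. For the lower bound, fix $q$ and allow constants to depend on it. Since $\varsigma(\xi_k,\xi_{k-1})>0$ almost surely, we can fix $G$, and then the centers, so that (i) and (ii) hold with positive probability. Next fix $\tau$ so small that (i)–(iii) hold with probability at least some $2\alpha>0$ for all $n$.

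For large $n$, run Algorithm 1 on intervals of length $\ell_0\le C\varepsilon^2$ that cover $[0,\tau/2]$ and lie in $[0,\tau]$. Proposition B.3 and Markov's inequality show that

$$h\sum_{t<\tau/2}|\hat x_t-X^0_t|^2\le C\varepsilon^2$$

with probability at least $\alpha$. Lemma B.5 and (4) give $\mathcal I_n(q)\ge c\varepsilon^{-2}-C$.

*Part (b).* We try all possible centers and obtain a short list of candidates for $X^0_0$. Put $Q=q_n$, $G=e^{2Q}$ and $\tau=\ell_*$. For $q\le Q-3\log_2Q$, we have $\varepsilon^2\le2^{-Q^3/2}$. Hence $G^{32}\ell_*\le e^{-Q^3/4}$ for large $n$.

Condition (ii) fails with probability at most $Q\,\mathbb P(\log(1/\varsigma(\xi_2,\xi_1))>Q)$, which tends to $0$ by Assumption 2.4. Condition (iii) fails with probability at most $CQG^2\ell_*\to0$. Finally, $\max_{k<q}|\xi_k|\le Q$ with probability at least $1-C/Q$.

Take a $(1/G)$-net of $\bar B(0,Q)$ with at most $e^{CQ}$ points. Run Algorithm 1 on $[0,\ell_0]$ for every choice of the $q$ centers from this net. This produces a list of at most $e^{CQ^2}$ points, which is a function of $X^q$ alone.

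When $\max_{k<q}|\xi_k|\le Q$, one choice of centers, determined by the initial states, satisfies (i). By Proposition B.3, its output has mean square error at most $CG^{32}\ell_*$ on the event where (i)–(iii) hold. So with probability tending to $1$, the list contains a point within $e^{-Q^3/16}$ of $X^0_0$.

Under any product law $\mathrm{Law}(X^0)\otimes\nu$, this event has probability at most $Ce^{CQ^2-Q^3/16}\to0$, because $X^0_0$ has a bounded density. Thus (12) holds uniformly in the stated range of $q$, and the conclusions for $\beta_n$ and $d_n$ follow as before. ∎
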